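\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}

\title{Optimal Downlink SNR Scaling for Non-Convex Federated Learning, With and Without Client Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much downlink power federated learning (FL) needs for smooth non-convex losses when client dissimilarity is unbounded. The bound of Upadhyay and Hashemi for noisy federated averaging contains a downlink term that does not decay with the number of rounds $K$, and they suppress it by raising the power linearly in time. Under the same assumptions, we give an algorithm whose downlink term is $\mathcal O\big(\frac{n}{rK}(1+\frac1s)\big)$, where $s$ is the peak signal-to-noise ratio (SNR) and $r$ of the $n$ clients take part in each round. Clients keep a small memory, listen only when sampled, and have no error-free link. We prove that in high dimension no protocol improves this term by more than a constant factor when $s\le1/\ln n$ or $r=\Theta(n)$. For memoryless clients we prove that the optimal term is $\Theta(\frac1K+\frac1{\sqrt s})$. Hence the smallest downlink SNR that preserves the $\mathcal O(1/\sqrt K)$ rate is $\Theta(1/\sqrt K)$ with client memory and $\Theta(K)$ without it.
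\end{abstract}

\section{Introduction}
In federated learning, a server trains a model on data that never leave the clients. The standard method, \texttt{FedAvg} \cite{mcmahan}, repeatedly broadcasts the model, lets a sample of clients take a few stochastic gradient steps, and averages their updates. Over a wireless network both directions of this exchange are noisy. Uplink noise perturbs a gradient, so it averages out. Downlink noise perturbs the point at which the gradient is taken, so it causes a bias. The usual remedy is more transmit power, and this paper asks how much is necessary.

\subsection{Related Works}
Amiri et al.\ \cite{amiri} and Wei and Shen \cite{wei} analyze noisy model broadcast for strongly convex losses. The former obtain an error floor, and the latter remove it with a downlink SNR that grows quadratically in time. Our starting point is the main theorem of Upadhyay and Hashemi \cite[Theorem 2]{uh}, which needs neither convexity nor bounded client dissimilarity (BCD). In the notation of Section~\ref{sec:model}, it gives, for $K=\Omega(r^3)$,
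\begin{equation}\label{eq:old}
\E\|\nabla f(\hat w)\|^2=\mathcal O\Big(\frac{Lf(w_0)+\bar U^2/E^2+\sigma^2/E}{\sqrt{rK}}+\frac{r\sigma^2}{K}+L^2N^2\Big).
\end{equation}
The last term is due to the downlink. To control it, \cite{uh} divides the noise variance in round $k$ by $\Omega(k)$. Remark 2 of that paper asks for lower bounds that hold for every algorithm, and for what they imply about SNR scaling.

Later work lets clients use what they received earlier. Zhang and Mou \cite{zhang} broadcast updates to all clients over a noisy channel, and send scale information and periodic resynchronizations over an error-free one. Hu, Chen and Larsson \cite{hu} code model differences on two time scales to tolerate decoding failures. Theirs is the closest design to ours. Qin et al.\ \cite{qin} use rateless codes with client-side priors, and their non-convex analysis assumes bounded dissimilarity and imposes a decaying distortion budget. To our knowledge, none of these works identifies the optimal dependence on downlink power.

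On the converse side, Jha, Mayekar and Tyagi \cite{jha} treat convex optimization over a Gaussian uplink. Gruntkowska, Tyurin and Richt\'arik \cite{grunt} and Tyurin \cite{tyurin} prove non-convex downlink lower bounds for methods that communicate through prescribed classes of compressors. Our lower bounds allow arbitrary encoders and decoders.

\subsection{Contributions}
We replace the constant term in \eqref{eq:old} by a decaying one, and we answer the question of \cite{uh} for the downlink.
\begin{itemize}
\item We give a code with which randomly sampled clients track a slowly moving model at any fixed SNR. It needs only zero mean and bounded variance of the noise, and its error grows with neither the horizon nor the dimension (Theorem~\ref{thm:track}).
\item With this code, $L^2N^2$ becomes $\frac{nLf(w_0)}{rK}(1+\frac1s)$. The other terms are no larger than in \eqref{eq:old}, up to constants, and the condition $K=\Omega(r^3)$ disappears (Theorem~\ref{thm:upper}).
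\item We prove lower bounds for all protocols, and stronger ones for all protocols with memoryless clients (Theorem~\ref{thm:lower}). They yield the optimal SNR scaling and total energy in both cases, with no logarithmic gap (Corollary~\ref{cor:snr}).
\end{itemize}

\section{Preliminaries and System-Model}\label{sec:model}
There are $n\ge2$ clients, and the objective is
\[
f(w)=\frac1n\sum_{i=1}^nf_i(w),\qquad w\in\R^d .
\]
In each round $k=0,\dots,K-1$, a fresh uniformly random set $\cS_k$ of $r$ clients participates. The initial point $w_0$, a positive bound $F\ge f(w_0)$, the parameters below and a random seed are known to all parties. We write $\alpha=\frac{n-r}{n-1}$. The letters $c$ and $C$ denote positive universal constants.

\subsection{Noisy downlink communication}
The server broadcasts one vector $x_k\in\R^d$, and each client $i\in\cS_k$ receives
\[
y_k^{(i)}=x_k+\nu_k^{(i)},\qquad \E\|\nu_k^{(i)}\|^2\le N^2 .
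\]
The other clients receive nothing. A protocol has \emph{peak SNR} $s=P/N^2$ if $\|x_k\|^2\le P$ always. It has \emph{energy} $\cE$ if $\sum_k\E\|x_k\|^2\le\cE N^2$ on every problem instance. In \cite{uh}, $x_k$ is the current model and the variance bound $N_k^2$ varies with $k$. Multiplying round $k$ by $N/N_k$ turns a varying noise level into a varying power, so we keep $N$ fixed.

\subsection{Client level computation}
A participating client forms an estimate $w_{k,0}^{(i)}$ of the server's model and takes $E$ local steps,
\begin{equation}\label{eq:local}
w_{k,\tau+1}^{(i)}=w_{k,\tau}^{(i)}-\eta\widetilde\nabla f_i(w_{k,\tau}^{(i)};\mathcal B_{k,\tau}^{(i)}),\qquad\tau=0,\dots,E-1,
\end{equation}
each with a fresh batch $\mathcal B_{k,\tau}^{(i)}$. Clients are \emph{memoryless} if they carry nothing from one round to the next, as in \cite{uh}.

\subsection{Noisy uplink communication}
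The client returns the sum of its $E$ stochastic gradients, so the server receives
\begin{equation}\label{eq:up}
\big(w_{k,0}^{(i)}-w_{k,E}^{(i)}\big)/\eta+e_k^{(i)} .
\end{equation}
This is the normalization under which \eqref{eq:old} is derived. The proof of Lemma 1 in \cite{uh} multiplies the uplink noise by the step size, although the algorithm is displayed there without that factor.

\subsection{Main assumptions}
We use the four assumptions of \cite{uh}. Of the first, we need only the part that concerns the expected losses.
\begin{assumption}[Smoothness]\label{as:1}
Each $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[Non-negativity]\label{as:2}
Each $f_i$ is non-negative.
\end{assumption}
Together these imply $\|\nabla f_i\|^2\le2Lf_i$, which takes the place of BCD, as in \cite{das,uh}.
\begin{assumption}[Bounded variance]\label{as:3}
Given the past, each stochastic gradient is unbiased and has variance at most $\sigma^2$.
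\end{assumption}
\begin{assumption}[Noise model]\label{as:4}
The vectors $\nu_k^{(i)}$ and $e_k^{(i)}$ have mean zero. They are independent of each other and of the sampling, the batches and the seed. Their variances are at most $N^2$ and $U_k^2$, respectively.
\end{assumption}
The noise may be anisotropic and heavy-tailed, and its law is unknown. We put $\bar U^2=\frac1K\sum_kU_k^2$.

\section{Tracked-FedAvg: Improved Analysis}
Fix an integer $m\ge1$ and let $M=8m$. We group the rounds into \emph{epochs} $t=0,1,\dots$ of $2M$ rounds each. An epoch consists of eight \emph{slots} of $m$ rounds, followed by $M$ \emph{training rounds}. The server's model stays at $w_t$ throughout epoch $t$.

\subsection{Noisy tracking}\label{sec:track}
We first isolate the communication problem. The model moves by at most $\rho$ per epoch, and the clients must know it to accuracy $\rho$. Sending $w_t$ itself wastes power, because $\|w_t-w_0\|$ can reach $t\rho$. Sending increments lets errors accumulate. We therefore send integer increments on all time scales, and protect the slow scales more heavily. Such unequal protection is a standard idea in anytime coding \cite{sahai,como}.

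\emph{Digits.} Let $\lambda=\rho/\sqrt d$, and set $w_t=w_0$ for $t<0$. For a level $j\ge0$ and an integer $b$, let $q_{j,b}$ be a nearest point of $4^j\lambda\mathbb Z^d$ to $w_{4^jb}-w_0$. Thus $q_{j,b}=0$ for $b\le0$, and the rounding error has norm at most $4^j\rho/2$. For $b\ge1$ put $b'=\lfloor b/4\rfloor-1$ and
\[
z_{j,b}=\frac{q_{j,b}-q_{j+1,b'}}{4^j\lambda}\in\mathbb Z^d .
\]
Since $0\le4^jb-4^{j+1}b'\le7\cdot4^j$, we have
\begin{equation}\label{eq:digit}
\|z_{j,b}\|\le(7+\tfrac12+2)\sqrt d\le10\sqrt d .
\end{equation}

\emph{Encoding.} Number the slots $1,2,\dots$ in order. A slot has level $j$ if its number is divisible by $2^j$ but not by $2^{j+1}$. \emph{Block} $(j,b)$ consists of the epochs $4^jb,\dots,4^j(b+1)-1$. It contains $8\cdot4^j/2^{j+1}=2^{j+2}\ge2j+3$ slots of level $j$. For $b\ge1$, in every round of the first $2j+3$ of these slots, the server sends
\[
x_k=\frac{\sqrt P}{10\sqrt d}\,\mathsf R_kz_{j,b}.
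\]
Here the $\mathsf R_k$ are independent uniformly random cyclic shifts of the coordinates, drawn from the seed. In all other rounds $x_k=0$. By \eqref{eq:digit}, $\|x_k\|^2\le P$.

\emph{Decoding.} In each slot, a client undoes the scaling and the shifts and averages what it heard. It uses $0$ if it heard nothing. It then takes the coordinatewise median of the $2j+3$ slot averages and rounds to $\mathbb Z^d$, which gives $\hat z_{j,b}$. In epoch $t$ it sets $b_0=t$ and $b_{j+1}=\lfloor b_j/4\rfloor-1$, and forms
\[
\hat w_t^{(i)}=w_0+\sum_{j:\,b_j\ge1}4^j\lambda\,\hat z_{j,b_j}.
\]
Block $(j+1,b_{j+1})$ ends before block $(j,b_j)$ starts. Hence all these digits arrive before the training rounds of epoch $t$. Since $t-4^jb_j<3\cdot4^j$, only the three latest digits of each level are needed. Over $T$ epochs a client therefore stores $\mathcal O(\log^2(2T))$ vectors, including the slot averages.

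\begin{theorem}[Tracking at any SNR]\label{thm:track}
Let Assumption~\ref{as:4} hold. Suppose that $w_t$ is determined before epoch $t$ starts, and that $\|w_{t+1}-w_t\|\le\rho$ always. If $m\ge2^{18}\frac nr(1+\frac1s)$, then
\[
\E\|\hat w_t^{(i)}-w_t\|^2\le\rho^2\qquad\text{for all $i$ and $t$.}
\]
\end{theorem}
\begin{proof}
Condition on the history before block $(j,b)$, which fixes $z_{j,b}$. Fix a client and a coordinate, and let $z$ and $\hat z$ be the corresponding entries of $z_{j,b}$ and $\hat z_{j,b}$. The $2j+3$ slot averages are independent. Because of the random shift, a single reception has an error of mean zero and variance at most $\frac{100d}{P}\cdot\frac{N^2}{d}=\frac{100}s$.

The number $h$ of receptions in a slot is binomial with mean $mr/n$. Thus
\[
\E\Big[\frac{\one\{h\ge1\}}h\Big]\le\E\Big[\frac2{h+1}\Big]\le\frac{2n}{mr},\qquad \Prob(h=0)\le e^{-mr/n}\le2^{-18}.
\]
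Let $l\ge1$ be an integer. By Chebyshev's inequality, a slot average differs from $z$ by at least $l-\frac12$ with probability at most
\[
\pi_l:=2^{-18}\big(800\,l^{-2}+\one\{l\le|z|\}\big),\qquad\text{and}\qquad4\pi_l\le\frac1{80l^2}+2^{-16}\one\{l\le|z|\}\le\frac1{64}.
\]
The event $|\hat z-z|\ge l$ requires $j+2$ such slots. Its probability is at most $\binom{2j+3}{j+2}\pi_l^{j+2}\le64^{-j}(4\pi_l)^2$. Therefore
\[
\E(\hat z-z)^2=\sum_{l\ge1}(2l-1)\Prob(|\hat z-z|\ge l)\le64^{-j}\Big(\frac1{1280}+2^{-31}z^2\Big).
\]
Summing over coordinates and using \eqref{eq:digit} gives $\E\|\hat z_{j,b}-z_{j,b}\|^2\le64^{-j}d/16$.

The true digits telescope to $\sum_{j:\,b_j\ge1}4^j\lambda z_{j,b_j}=q_{0,t}$. Minkowski's inequality now yields
\[
\big(\E\|\hat w_t^{(i)}-w_t\|^2\big)^{1/2}\le\frac\rho2+\sum_{j\ge0}4^j\lambda\,\frac{8^{-j}\sqrt d}4=\rho.\qedhere
\]
\end{proof}

\subsection{Tracked-FedAvg}
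Algorithm~\ref{alg} enforces the speed limit of Theorem~\ref{thm:track} by normalizing the server's step. Its \emph{coded} mode uses the code above. Its \emph{direct} mode has memoryless clients. Both modes have peak SNR $s$.

\begin{algorithm}[t]
\caption{\texttt{Tracked-FedAvg}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $w_0$, $K$, $E$, $m$, $\eta$. Set $M=8m$ and $T=\lfloor K/(2M)\rfloor$. If $T=0$, return $w_0$. Set $\rho=\sqrt{F/(LT)}$.
\FOR{$t=0,\dots,T-1$}
\STATE \textbf{Slots:} in coded mode, run the code of Section~\ref{sec:track}. In direct mode, stay idle.
\FOR{each training round $k$ of epoch $t$}
\STATE In coded mode, each $i\in\cS_k$ sets $w_{k,0}^{(i)}=\hat w_t^{(i)}$.
\STATE In direct mode, the server sends $x_k=\frac{\sqrt P}{T\rho}(w_t-w_0)$, and each $i\in\cS_k$ sets $w_{k,0}^{(i)}=w_0+\frac{T\rho}{\sqrt P}y_k^{(i)}$.
\STATE Each $i\in\cS_k$ runs \eqref{eq:local}, and the server receives \eqref{eq:up}.
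\ENDFOR
\STATE Let $g_t$ be the sum of the $rM$ received vectors, divided by $rME$.
\STATE Set $w_{t+1}=w_t-\rho g_t/\|g_t\|$, or $w_{t+1}=w_t$ if $g_t=0$.
\ENDFOR
\STATE Let $\bar g=\frac1T\sum_t\|g_t\|$. Return $\hat w=w_{t^*}$, with $t^*$ uniform on $\{t:\|g_t\|\le2\bar g\}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Smooth non-convex case for \texttt{Tracked-FedAvg}]\label{thm:upper}
Let Assumptions~\ref{as:1}--\ref{as:4} hold, and put $V=\alpha LF+\sigma^2/E+\bar U^2/E^2$. Let $m_0=2^{18}\frac nr(1+\frac1s)$ in coded mode and $m_0=K/\sqrt s$ in direct mode. Choose
\[
m=\Big\lceil\max\Big\{m_0,\sqrt{\tfrac{KV}{rLF}}\Big\}\Big\rceil,\qquad0<\eta\le\frac1{2LE\sqrt{T+rM}} .
\]
Then, for all $K,E,d\ge1$ and $s>0$,
\begin{equation}\label{eq:main}
\E\|\nabla f(\hat w)\|^2\le C\Bigg[LF\sqrt{\frac{\alpha}{rK}}+\underbrace{\frac{\bar U}{E}\sqrt{\frac{LF}{rK}}}_{\text{Term I}}+\underbrace{\sigma\sqrt{\frac{LF}{rEK}}}_{\text{Term II}}+\underbrace{LF\,\psi}_{\text{Term III}}\Bigg],
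\end{equation}
where
\[
\psi=\frac n{rK}\Big(1+\frac1s\Big)\ \text{ in coded mode},\qquad\psi=\frac1K+\frac1{\sqrt s}\ \text{ in direct mode}.
\]
\end{theorem}
Terms I, II and III account for the uplink, the stochastic gradients and the downlink. For $F=f(w_0)$, the inequality $2ab\le a^2+b^2$ bounds the first three summands by a constant times the first fraction in \eqref{eq:old}. In coded mode, Term III decays like $1/K$ at every fixed SNR.

\begin{remark}
The proof uses the downlink only through the mean squared error of the clients' starting points. If the server sends $x_k=w_t$ with no power limit, as in \cite{uh}, the same proof with $m_0=1$ gives $LF/K+L^2N^2$ for Term III. This recovers \eqref{eq:old}.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
It suffices to prove $\E\|\nabla f(\hat w)\|^2\le CLFM/K$, because $M\le8\big(1+m_0+\sqrt{KV/(rLF)}\big)$. If $T=0$, then $K<2M$ and $\|\nabla f(w_0)\|^2\le2LF\le4LFM/K$. So assume $T\ge1$. Then $2MT\le K\le4MT$. Put $\epsilon=L\rho$. The choice of $m$ gives
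\begin{equation}\label{eq:eps}
\epsilon^2=\frac{LF}T\le\frac{4LFM}K,\qquad\frac V{rM}\le\frac{LFM}K\le\frac{\epsilon^2}2,\qquad\frac\alpha{rM}\le\frac1{2T}.
\end{equation}

Let $D^2$ bound $\E\|w_{k,0}^{(i)}-w_t\|^2$ in all training rounds. In coded mode we may take $D=\rho$, by Theorem~\ref{thm:track}. In direct mode the error is at most $T^2\rho^2/s$ and $T\le\sqrt s$, so again we may take $D=\rho$.

Define
\[
\xi_t=g_t-\nabla f(w_t),\qquad\Xi^2=\frac1T\sum_{t<T}\E\|\xi_t\|^2,\qquad\phi=\max_{t\le T}\E f(w_t).
\]
The number $\phi$ is finite because $\|w_t-w_0\|\le T\rho$. Average Lemma~\ref{lem:err} over $t$, and use \eqref{eq:eps}, the bound on $\eta$, and $\sum_kU_k^2\le4MT\bar U^2$. This gives
\begin{equation}\label{eq:Xi}
\Xi^2\le4\Big[\frac{7L\phi}T+\frac{4(\sigma^2/E+\bar U^2/E^2)}{rM}+12L^2D^2\Big]\le\frac{28L\phi}T+8\epsilon^2+48L^2D^2 .
\end{equation}
Smoothness gives the usual inequality for a normalized step (cf.\ \cite{cutkosky}),
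\begin{equation}\label{eq:desc}
f(w_{t+1})\le f(w_t)-\rho\|g_t\|+\rho\|\xi_t\|+\tfrac12L\rho^2 .
\end{equation}
Dropping the negative term and summing shows that $\phi\le\frac32F+\rho T\Xi$. Equivalently, $L\phi/T\le\frac32\epsilon^2+\epsilon\Xi$. Insert this in \eqref{eq:Xi} and use $28\epsilon\Xi\le\frac12\Xi^2+392\epsilon^2$ to obtain
\[
\Xi^2\le884\epsilon^2+96L^2D^2 .
\]

Summing \eqref{eq:desc} in full and using $f\ge0$ gives $\bar g\le\frac32\epsilon+\frac1T\sum_t\|\xi_t\|$ on every sample path. Hence $\E\bar g^2\le\frac92\epsilon^2+2\Xi^2$. At least $T/2$ epochs satisfy $\|g_t\|\le2\bar g$, and each of them has $\|\nabla f(w_t)\|^2\le8\bar g^2+2\|\xi_t\|^2$. Therefore
\[
\E\|\nabla f(\hat w)\|^2\le8\E\bar g^2+4\Xi^2\le36\epsilon^2+20\Xi^2\le C(\epsilon^2+L^2D^2).
\]
Since $LD=\epsilon$, the claim follows from \eqref{eq:eps}.
\end{proof}

\subsection{Lower bounds for every protocol}
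We now drop the form \eqref{eq:local}--\eqref{eq:up}. In a \emph{general protocol}, the server computes each $x_k$, and finally $\hat w$, from all messages received so far. After hearing $y_k^{(i)}$, a participating client makes up to $E$ adaptive queries at arbitrary points. Each query returns the exact value and gradient of $f_i$. The client then sends an arbitrary message over a noiseless uplink.

A client's actions may depend on all signals and answers it has received, or only on those of the current round if it is memoryless. All maps are measurable, and may also depend on the seed and on the sets $\cS_k$. The bounds below apply a fortiori when the gradients or the uplink are noisy.

\begin{theorem}[Downlink lower bounds]\label{thm:lower}
Let $\nu_k^{(i)}\sim\mathcal N(0,\frac{N^2}dI)$ and $d\ge CK\ln^2(2nEK)$. In each case below, for every general protocol of the stated kind, there are losses satisfying Assumptions~\ref{as:1} and~\ref{as:2} with $f(w_0)\le F$ and
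\[
\E\|\nabla f(\hat w)\|^2\ge cLF\min\{1,\psi\}.
\]
\begin{enumerate}
\item[(a)] Peak SNR $s$: $\psi=\frac1K(1+\frac1s)$.
\item[(b)] Peak SNR $s\le1/\ln n$: $\psi=\frac n{rK}(1+\frac1s)$.
\item[(c)] Peak SNR $s$ and memoryless clients: $\psi=\frac1K+\frac1{\sqrt s}$.
\item[(d)] Energy $\cE$: $\psi=1/\cE$.
\item[(e)] Energy $\cE$ and memoryless clients: $\psi=\cE^{-1/3}$.
\end{enumerate}
\end{theorem}
Parts (a) and (b) match Term III of the coded mode when $r=\Theta(n)$ or $s\le1/\ln n$. Part (c) matches Term III of the direct mode for all $s$, $n$ and $r$.

\begin{remark}
The hard losses hide a chain of $J$ random directions, as in Carmon et al.\ \cite{carmon}. Odd and even links belong to different clients, as in Arjevani and Shamir \cite{arjevani}. In the chain of \cite{carmon}, a query of norm $\sqrt J$ opens the next link once its correlation with the current direction is of order $1/\sqrt J$, and a very weak signal can convey that much. Our links open only near one specific point. A client must therefore receive a constant amount of energy for each link.
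\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Translate so that $w_0=0$, and let $24\le J\le K+24$. The Appendix constructs random functions $A$ and $B$ on $\R^{d_1}\times\R^{d_2}$, where $d_1+d_2=d$. By Lemma~\ref{lem:geo} they are non-negative and $C_2$-smooth, and $H=A+B$ satisfies $H(0)\le74J$. In cases (a), (b) and (d) take $d_2=d-1$. In cases (c) and (e) take $d_2=\lfloor d/\log_2J\rfloor$. The assumption on $d$ ensures the hypotheses of Lemma~\ref{lem:chain}.

Let $n_1,n_2\ge n/3$ be the numbers of odd and even indices in $\{1,\dots,n\}$. With $\Lambda^2=3C_2F/(74JL)$, set
\[
f_i(w)=\frac{L\Lambda^2}{3C_2}\cdot\begin{cases}\frac n{n_1}A(w/\Lambda),&i\text{ odd},\\[2pt]\frac n{n_2}B(w/\Lambda),&i\text{ even}.\end{cases}
\]
These losses are admissible, and $\|\nabla H(w/\Lambda)\|\ge\frac12$ implies $\|\nabla f(w)\|^2\ge LF/(888C_2J)$. After rescaling its queries, answers and output, the protocol is one to which Lemma~\ref{lem:chain} applies.

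Suppose that alternative (ii) of that lemma has probability at most $1/4$. Then alternative (i) has probability at least $1/2$, so some fixed instance has expected error at least $cLF/J$. It remains to find such a $J$ of size $\mathcal O(1+1/\psi)$. Alternative (ii) needs $J$ distinct rounds, so $J=K+24$ always works. In each case we take the smaller of $K+24$ and the value given below.

(d) Alternative (ii) forces $\sum_k\|x_k\|^2>c_0(J-1)N^2/2$. By Markov's inequality, $J=24+\lceil8\cE/c_0\rceil$ works.

(a) Use the value from (d) with $\cE=Ks$. Then $J=\mathcal O(1+\min\{K,Ks\})$.

(c) Alternative (ii) forces $s>J^2/576$, so $J=24\lceil\sqrt s\rceil$ works.

(e) Alternative (ii) forces $\sum_k\|x_k\|^2>\lfloor J/2\rfloor J^2N^2/576$. By Markov's inequality, some $J=\mathcal O(1+\cE^{1/3})$ works.

(b) Put $h=\lfloor c_0/(2s)\rfloor+1$. Call an interval of rounds \emph{full} if some client is sampled at least $h$ times in it. Alternative (ii) yields $J-1$ disjoint full intervals within $K$ rounds. Since $s\le1/\ln n$, we have $n\le e^{2h/c_0}$. A given interval of length $W$ is thus full with probability at most
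\[
n\binom Wh\Big(\frac rn\Big)^h\le\Big(\frac{e^{1+2/c_0}Wr}{nh}\Big)^h\le\frac18\qquad\text{if }W\le W_0:=\frac{nh}{8re^{1+2/c_0}} .
\]
Extend the sampling sequence indefinitely, and cut it greedily into shortest full intervals. Under (ii), the first $J-1$ of these fit in $K$ rounds. Each has length at most $W_0$ with probability at most $1/8$. By Markov's inequality, with probability at least $3/4$ more than half of them are longer than $W_0$. Hence $J=24+\lceil2K/W_0\rceil=\mathcal O(1+rKs/n)$ works. This is $\mathcal O(1+1/\psi)$ because $s\le1/\ln2$.
\end{proof}

\section{Theory guided SNR control}
Theorems~\ref{thm:upper} and~\ref{thm:lower} together determine the downlink power policy. Below, a guarantee is \emph{attainable} if, in every dimension, some protocol meets it for all admissible losses and noise laws.

\begin{corollary}\label{cor:snr}
\begin{enumerate}
\item Let $\sigma^2/E+\bar U^2/E^2=\mathcal O(LF)$, and let $K\to\infty$ with $K\ge n^2\ln^2(n)/r$. The rate $\mathcal O(LF/\sqrt{rK})$ is attainable if and only if the peak SNR is $\Omega(n/\sqrt{rK})$. With memoryless clients, it is attainable if and only if the peak SNR is $\Omega(rK)$.
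\item Let $\varepsilon\to0$, with the number of rounds unrestricted. If $r=\Theta(n)$ and the $U_k$ are bounded, the least energy for which $\E\|\nabla f(\hat w)\|^2\le\varepsilon^2$ is attainable is $\Theta(LF/\varepsilon^2)$. With memoryless clients, $r=n$ and $\sigma=\bar U=0$, it is $\Theta((LF/\varepsilon^2)^3)$.
\end{enumerate}
\end{corollary}
\begin{proof}
In part 1 we have $n/\sqrt{rK}\le1/\ln n$. Sufficiency then follows from \eqref{eq:main}. For necessity, either $s>1/\ln n\ge n/\sqrt{rK}$ already, or Theorem~\ref{thm:lower}(b) applies. For memoryless clients use Theorem~\ref{thm:lower}(c).

In part 2 the lower bounds are Theorem~\ref{thm:lower}(d) and (e). Algorithm~\ref{alg} has energy at most $Ks$. In coded mode, take $Ks$ to be a large multiple of $nLF/(r\varepsilon^2)$ and let $K$ grow. In direct mode, take $K$ to be a large multiple of $LF/\varepsilon^2$ and $s=K^2$.
\end{proof}

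\subsection{Implications}
For memoryless clients, a peak SNR that grows linearly with the horizon is unavoidable. No code removes this requirement, and neither does a perfect uplink. This is consistent with \eqref{eq:old}, which asks only for $N^2=\mathcal O(1/\sqrt K)$ but does not limit the signal. On our instances the model itself must reach a squared norm of order $\sqrt K$.

For clients with memory, the asymmetry found in \cite{uh} is reversed in \eqref{eq:main}. At constant power the uplink contributes $\mathcal O(1/\sqrt K)$ and the downlink only $\mathcal O(1/K)$. For fixed $n$ and $r$, the downlink term is $o(1/\sqrt K)$ whenever $s\sqrt K\to\infty$. The server can therefore lower its power as the horizon grows.

\section{Conclusion}
We removed the downlink error floor of noisy federated averaging under its original assumptions, and showed that at bounded peak power this requires client memory. The optimal downlink SNR for the $1/\sqrt K$ rate is of order $1/\sqrt K$ with memory and of order $K$ without it. The results are theoretical, and the constants are large and not optimized. We do not claim that the first three summands of \eqref{eq:main} are optimal. The dependence on $n/r$ when $s>1/\ln n$ remains open, as does the low-dimensional case.

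\appendix[Lemmas and Proofs]
\begin{lemma}\label{lem:err}
Let $\eta LE\le\frac12$. Suppose that $\E\|w_{k,0}^{(i)}-w_t\|^2\le D^2$ for all $i$ and all $k$ in the set $\mathcal K_t$ of training rounds of epoch $t$. With $\phi_t=\E f(w_t)$,
\[
\E\|\xi_t\|^2\le4\Big[\frac{2\alpha L\phi_t}{rM}+\frac{\sigma^2}{rME}+\frac{\sum_{k\in\mathcal K_t}U_k^2}{rM^2E^2}+12L^2D^2+12\eta^2L^2E^2\Big(2L\phi_t+\frac{\sigma^2}E\Big)\Big].
\]
\end{lemma}
\begin{proof}
We split $\xi_t$ into four parts and bound their second moments.

The first part is the sampling error $\frac1{rM}\sum_k\sum_{i\in\cS_k}\nabla f_i(w_t)-\nabla f(w_t)$. The variance formula for sampling without replacement and $\|\nabla f_i\|^2\le2Lf_i$ give the bound $2\alpha L\phi_t/(rM)$.

The second part is the average of the $rME$ batch errors, and the third is $\frac1{rME}\sum_k\sum_{i\in\cS_k}e_k^{(i)}$. Both are sums of martingale differences. They give the second and third terms.

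The fourth part is the average of $\nabla f_i(w_{k,\tau}^{(i)})-\nabla f_i(w_t)$. Define the round-$k$ iterates for every client, sampled or not. Jointly with $w_t$, they are independent of $\cS_k$. Let $a=\max_{\tau<E}(\E\|w_{k,\tau}^{(i)}-w_t\|^2)^{1/2}$. In \eqref{eq:local}, write each stochastic gradient as $\nabla f_i(w_t)$ plus a gradient difference plus a batch error. Minkowski's inequality gives
\[
a\le D+\eta E\big(\E\|\nabla f_i(w_t)\|^2\big)^{1/2}+\eta LEa+\eta\sqrt E\sigma .
\]
Hence $a^2\le12\big(D^2+2\eta^2E^2L\,\E f_i(w_t)+\eta^2E\sigma^2\big)$. Smoothness, Jensen's inequality and averaging over $i$ give the last two terms.
\end{proof}

\medskip\noindent\textbf{The hard losses.}
Fix two $C^\infty$ functions on $\R$.
\begin{itemize}
\item $\chi$ is non-increasing, equals $1$ on $(-\infty,1]$, and equals $0$ on $[2,\infty)$.
\item $\Phi$ vanishes on $(-\infty,-2]$ and has $0\le\Phi'\le4$, with $\Phi'=4$ on $[-1,6]$ and $\Phi'=0$ on $[7,\infty)$. Thus $0\le\Phi\le36$.
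\end{itemize}
Let $\chi_1=\max|\chi'|\ge1$ and $\delta=1/(24\chi_1)$. Define
\[
\theta(a)=\delta^2\chi(2a^2)\int_0^{a^2/\delta^2}\chi(t)\,dt .
\]
The integral is at most $\min\{a^2/\delta^2,2\}$, so
\begin{equation}\label{eq:theta}
0\le\theta(a)\le a^2,\quad\theta(a)=a^2\text{ if }|a|\le\delta,\quad\theta(a)=0\text{ if }|a|\ge1,\quad a\theta'(a)\ge-8\delta^2\chi_1a^2=-\frac{a^2}{72\chi_1}.
\end{equation}

Write $w=(p,v)\in\R^{d_1}\times\R^{d_2}$. Draw $\zeta$ uniformly from the ball of radius $J$ about the origin of $\R^{d_1}$. Independently, draw uniformly random orthonormal vectors $u_1,\dots,u_J\in\R^{d_2}$. Let $a_l=\langle u_l,v\rangle$, and let $\Pi_j$ project onto the orthogonal complement of $u_1,\dots,u_j$. For $1\le l\le j\le J$ define
\begin{align*}
\Delta_l^j(w)&=\|p-\zeta\|^2+\|\Pi_jv\|^2+\sum_{h<l}(a_h-4)^2+\sum_{l<h\le j}\theta(a_h),\\
\Gamma_l^j(w)&=\Phi(a_l)\chi(a_l)\chi(\Delta_l^j(w)),\qquad G_l^j(w)=\Phi(a_l)(1-\chi(a_l))+\Gamma_l^j(w).
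\end{align*}
Let $\kappa(v)=\chi(\|v\|^2/R^2)$ with $R=C_1\sqrt J$. For $0\le j\le J$ put
\[
A^j=\sqrt{1+\|p-\zeta\|^2}+\tfrac12\|v\|^2+36J-\kappa\sum_{l\le j,\ l\text{ odd}}G_l^j,\qquad
B^j=36J-\kappa\sum_{l\le j,\ l\text{ even}}G_l^j .
\]
These \emph{stage-$j$ functions} do not involve $u_{j+1},\dots,u_J$. Finally, let $A=A^J$, $B=B^J$ and $H=A+B$.

\begin{lemma}\label{lem:geo}
There are universal constants $C_1,C_2$ such that $A$ and $B$ are non-negative and $C_2$-smooth, and $H(0)\le74J$. Moreover, $\|\nabla H(w)\|<\frac12$ implies $\|v\|<R$ and $a_l\ge2$ for all $l$.
\end{lemma}
\begin{proof}
We omit the superscript $J$. Non-negativity and the bound on $H(0)$ follow from $0\le G_l\le36$.

\emph{Smoothness.} Outside $O_l=\{|a_l|<2,\ \Delta_l<2\}$, the function $\Gamma_l$ vanishes with all its derivatives. On $O_l$ we have $a_h>2$ for all $h<l$, so the sets $O_l$ are disjoint. In an orthonormal basis that contains the $u_h$, the Hessian of $\Delta_l$ is diagonal with bounded entries. Since $\Delta_l\ge0$, this also gives $\|\nabla\Delta_l\|^2\le C\Delta_l$. Hence the sum of any subset of the $\Gamma_l$ has bounded value, gradient and Hessian.

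The rest of $G_l$ is a function of $a_l$ alone, with bounded derivatives. The sum of any subset of the $G_l$ therefore has value $\mathcal O(J)$, gradient norm $\mathcal O(\sqrt J)$ and Hessian norm $\mathcal O(1)$. Choose $C_1\ge1$ so that $\|\nabla\sum_lG_l\|\le R-1$. The cutoff $\kappa$ has gradient norm $\mathcal O(1/R)$ and Hessian norm $\mathcal O(1/R^2)$. The product rule now bounds the Hessians of $A$ and $B$ by a universal $C_2$.

\emph{Large $v$.} Let $\|v\|\ge R$. Since $G_l\ge0$ and $\langle\nabla\kappa,v\rangle\le0$, we have $\langle\nabla_vH,v/\|v\|\rangle\ge\|v\|-(R-1)\ge1$.

\emph{Small $v$.} Let $\|v\|<R$, so that $\kappa=1$ near $w$. Suppose that $\|\nabla H(w)\|<\frac12$ and that some $a_l<2$. Take the least such $l$. Then $w\notin O_h$ for all $h\ne l$. Put $\mu=-\Phi(a_l)\chi(a_l)\chi'(\Delta_l)\in[0,36\chi_1]$, and let $\partial_h$ denote the derivative along $u_h$. We bound each summand of $\Delta_l$ by the matching component of $\nabla H$.
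\begin{itemize}
\item We have $\nabla_pH=\big((1+\|p-\zeta\|^2)^{-1/2}+2\mu\big)(p-\zeta)$. Its norm is below $\frac12$, so $\|p-\zeta\|<1$, and then $\|p-\zeta\|\le2\|\nabla_pH\|$.
\item We have $\Pi_J\nabla_vH=(1+2\mu)\Pi_Jv$.
\item For $h<l$ we have $a_h\ge2$ and $\partial_hH=a_h-\Phi'(a_h)+2\mu(a_h-4)$. This equals $(1+2\mu)(a_h-4)$ if $a_h\le6$, and is at least $a_h-4$ otherwise. So $|a_h-4|\le|\partial_hH|$.
\item For $h>l$ with $|a_h|<1$ we have $\partial_hH=a_h+\mu\theta'(a_h)$. By \eqref{eq:theta}, $a_h\partial_hH\ge a_h^2/2$, so $\theta(a_h)\le4(\partial_hH)^2$. If $|a_h|\ge1$, then $\theta(a_h)=0$.
\end{itemize}
Thus $\Delta_l\le4\|\nabla H\|^2<1$, and $G_l=\Phi(a_l)$ near $w$. Since $a_l<2$, it follows that $\partial_lH=a_l-\Phi'(a_l)\le-1$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:chain}
Let $J\ge24$, $d_1\ge1$ and $d_2\ge C_3J\ln(nEKJ)$, for a large universal $C_3$. Put $c_0=\delta^2/32$. Run a general protocol over the Gaussian downlink, with odd clients querying $A$ and even clients querying $B$. With probability at least $0.9$, one of the following holds.
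\begin{enumerate}
\item[(i)] $\|\nabla H(\hat w)\|\ge\frac12$.
\item[(ii)] There are rounds $k_1<\dots<k_J$ such that, for each $j<J$, some client $i$ satisfies
\[
\sum_{k_j<k\le k_{j+1}}\one\{i\in\cS_k\}\|x_k\|^2>\cE_0:=c_0\frac{d_2}dN^2 .
\]
\end{enumerate}
If the clients are memoryless and $J^{d_2}\le2^d$, then (ii) may also require $\|x_{k_j}\|>JN/24$ for every even $j$.
\end{lemma}
\begin{proof}
Let \emph{run $j$} be the execution with the stage-$j$ functions. All runs share the seed, the sampling and the noise, and run $J$ is the real one. Put $o_j=(\zeta,4\sum_{h<j}u_h)$. A \emph{$j$-hit} is a query $w$ with $\|w-o_j\|<2$, made by a client with the parity of $j$. Let $k_j$ be the first round of run $j-1$ that contains a $j$-hit, or $\infty$ if there is none.

We use the spherical cap bound \cite[Lemma 2.2]{ball}: a uniform unit vector $u$ in dimension $d'$ and a fixed unit vector $u'$ satisfy $\Prob(|\langle u,u'\rangle|\ge t)\le2e^{-d't^2/2}$. Given $u_1,\dots,u_{j-1}$, the vector $u_j$ is uniform on the unit sphere of a space of dimension at least $d_2/2$. So any $v$ that is conditionally independent of $u_j$ satisfies
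\begin{equation}\label{eq:cap}
\Prob\big(|\langle u_j,v\rangle|>t\|\Pi_{j-1}v\|\big)\le2e^{-t^2d_2/4}.
\end{equation}

\emph{Step 1: consecutive runs agree until a hit.} Let $\mathcal G$ be the event that, for every $j$, each query of run $j-1$ and its output satisfy $\|v\|>\sqrt2R$ or $|a_j|<\delta$. By \eqref{eq:cap} with $t=\delta/(2R)$,
\begin{equation}\label{eq:p1}
\Prob(\mathcal G^c)\le2J(nEK+1)e^{-\delta^2d_2/(16R^2)} .
\end{equation}
Where $\|v\|>\sqrt2R$, the cutoff vanishes and all stages agree. Where $|a_j|<\delta$, we have $\|\Pi_jv\|^2+\theta(a_j)=\|\Pi_{j-1}v\|^2$, so $G_l^j=G_l^{j-1}$ for $l<j$. In that region also
\[
G_j^j=\Phi(a_j)\,\chi\big(\|w-o_j\|^2-a_j^2\big),
\]
which vanishes near $w$ unless $\|w-o_j\|<2$.

Thus, on $\mathcal G$, every query of run $j-1$ other than a $j$-hit has the same answer at stages $j-1$ and $j$. Runs $j-1$ and $j$ therefore have the same broadcasts up to and including round $k_j$. If $k_j=\infty$, they also have the same output.

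\emph{Step 2: each further hit costs energy.} Fix $1\le j<J$ and a client $i$ with the parity of $j+1$. In this step, $x_k$ and $x_k'$ are the broadcasts of runs $j$ and $j-1$, and $\nu_k=\nu_k^{(i)}$. Put
\[
\Sigma_k=\sum_{k_j<k'\le k}\one\{i\in\cS_{k'}\}\|x_{k'}\|^2,
\]
which is $0$ for $k\le k_j$. Let $\mathcal H$ be the event that $\mathcal G$ holds and that, in run $j$, client $i$ makes a $(j+1)$-hit in a round $k$ with $\Sigma_k\le\cE_0$. We bound $\Prob(\mathcal H)$.

Let $\gamma=\delta/2$ and $\mathcal C=\{w:|a_j|>\gamma\|\Pi_{j-1}v\|\}$. Every $(j+1)$-hit lies in $\mathcal C$, because it has $a_j>2$ and $\|\Pi_{j-1}v\|<6$. Also, the stage-$j$ and stage-$(j-1)$ functions of client $i$ agree near every $w\notin\mathcal C$. If $|a_j|<\delta$, this follows from Step 1, since this client's function does not contain $G_j^j$. If $|a_j|\ge\delta$, then $\|\Pi_{j-1}v\|\ge2$ and $\|\Pi_jv\|^2\ge4(1-\gamma^2)>2$, so all the $\Gamma$ terms of both stages vanish near $w$.

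Let $\Omega$ collect all randomness other than $\nu=(\nu_k)_k$. From $(\Omega,\nu)$, define the following experiment. Execute run $j-1$. Then give a fresh copy of client $i$ its stage-$(j-1)$ function and, in the rounds when it is sampled, the signals $x_k'\one\{k\le k_j\}+\nu_k$. Let $\mathcal A$ be the set of $(\Omega,\nu)$ for which this copy makes a query in $\mathcal C$. Its queries do not involve $u_j$, so \eqref{eq:cap} gives
\[
\Prob((\Omega,\nu)\in\mathcal A)\le2EKe^{-\gamma^2d_2/4}.
\]

Now put $b_k=x_k\one\{k>k_j,\ i\in\cS_k,\ \Sigma_k\le\cE_0\}$ and $\tilde\nu_k=\nu_k+b_k$. We claim that $\mathcal H$ implies $(\Omega,\tilde\nu)\in\mathcal A$. Indeed, $\tilde\nu_k=\nu_k$ for $k\le k_j$, so replacing $\nu$ by $\tilde\nu$ changes neither $k_j$ nor the $x'_k$ with $k\le k_j$. On $\mathcal G$ these $x'_k$ equal $x_k$. Hence, through the round of the hit, the copy receives exactly the signals that client $i$ receives in run $j$. The two make the same queries up to and including the first query in $\mathcal C$, and this query comes no later than the hit. This proves the claim.

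The vector $b_k$ is a function of $\Omega$ and $\nu_0,\dots,\nu_{k-1}$, and $\sum_k\|b_k\|^2\le\cE_0$. With $\varsigma^2=N^2/d$, define
\[
Z=\exp\Big(-\sum_k\frac{\langle b_k,\nu_k\rangle}{\varsigma^2}-\sum_k\frac{\|b_k\|^2}{2\varsigma^2}\Big).
\]
Under the probability measure $Z\,d\Prob$, the conditional law of $\nu_k$ given $\Omega$ and the earlier noise is $\mathcal N(-b_k,\varsigma^2I)$. So under that measure, $(\Omega,\tilde\nu)$ has the law that $(\Omega,\nu)$ has under $\Prob$. Moreover, $Z^{-1}\exp(-\sum_k\|b_k\|^2/\varsigma^2)$ is the analogous density for the opposite shift and has mean one. Hence $\E Z^{-1}\le e^{\cE_0/\varsigma^2}=e^{\gamma^2d_2/8}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:p2}
\Prob(\mathcal H)\le\Big(\E\big[Z\,\one\{(\Omega,\tilde\nu)\in\mathcal A\}\big]\;\E Z^{-1}\Big)^{1/2}\le\sqrt{2EK}\,e^{-\gamma^2d_2/16}.
\end{equation}

\emph{Step 3: a memoryless even client needs a strong signal.} Assume that the clients are memoryless and $J^{d_2}\le2^d$. Fix an even $j$, an even client $i$ and a round $k$ of run $j-1$. Let $X=JN/24\ge N$. We bound the probability that $\|x_k\|\le X$ and client $i$ makes a $j$-hit in this round.

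Deleting the $\Gamma$ terms from $B^{j-1}$ gives a function that does not involve $\zeta$. It agrees with $B^{j-1}$ near every point with $\|p-\zeta\|\ge2$. Condition on the seed, the sampling and $u_1,\dots,u_J$. Let $p_1(y),\dots,p_E(y)$ be the $p$-components of the queries that the client would make with this function after hearing $y$. These maps do not depend on $\zeta$. A $j$-hit implies $\|p_l(y_k^{(i)})-\zeta\|<2$ for some $l$, since the two query sequences agree up to the first such query.

Let $\varphi$ be the density of $\nu_k^{(i)}$, which is independent of $(x_k,\zeta)$. The probability in question is at most
\[
\sum_{l\le E}\int\sup_{\|x\|\le X}\varphi(y-x)\;\Prob\big(\|p_l(y)-\zeta\|<2\big)\,dy\le E\Big(\frac2J\Big)^{d_1}\int\sup_{\|x\|\le X}\varphi(y-x)\,dy .
\]
This is the guessing bound behind maximal leakage \cite{issa}. For $\|x\|\le X$ we have $\|y-x\|^2\ge\frac{N^2}{X^2}(\frac12\|y\|^2-X^2)$. The last integral is therefore at most $(2eX^2/N^2)^{d/2}\le(J/8)^d$. Also $(2/J)^{d_1}\le(4/J)^d$, because $J^{d_2}\le2^d$. So the probability is at most $E2^{-d}$.

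\emph{Step 4: conclusion.} Take a union bound over \eqref{eq:p1}, over the at most $Jn$ events in \eqref{eq:p2}, and, for memoryless clients, over the at most $JnK$ events of Step 3. Since $R^2=C_1^2J$, the total is at most $0.1$ when $C_3$ is large. Suppose that none of these events occurs.

If $k_J=\infty$, the real output equals that of run $J-1$. It then has $\|v\|>\sqrt2R$ or $|a_J|<\delta$, and Lemma~\ref{lem:geo} gives (i).

If $k_J<\infty$, apply Step 2 for $j=J-1,\dots,1$. It gives $k_j<k_{j+1}$, together with the energy bound in (ii) for the broadcasts of run $j$. By Step 1 and this ordering, the broadcasts of run $j$ through round $k_{j+1}$ are those of the real run. This proves (ii), and Step 3 gives the additional statement.
\end{proof}

\end{document}
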